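# A Bin-Collision Proof of the Grid Error Bound for Full-Order Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic Path Likelihood (MPL) approximates the probability that independent scores follow a given order by the probability that their bin indices do. Its main theorem bounds the error in terms of tail mass and bin width. The existing proof isolates a tail event, covers the remaining error by diagonal strips, and estimates each strip through two double integrals. We give a shorter proof that uses none of these steps. The grid event is the ordering event with adjacent bin collisions removed, and the probability of a collision is an inner product of two bin-mass vectors. These facts give the error bound, convergence, and monotonicity under refinement in three displayed formulas. The resulting bound is also stronger, since its tail term is quadratic rather than linear. The same argument covers unbounded densities and tied labels.

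## 1 Introduction

A probabilistic ranking model gives each of $L$ items a random score. The likelihood of a ranking is the probability $P^\star$ that the scores fall in that order. MPL (Anonymous, 2026) replaces $P^\star$ by the probability $P_{\mathcal G}$ that the scores occupy strictly increasing bins of a grid $\mathcal G$, which a recurrence evaluates efficiently.

This replacement is justified by Theorem 3.4 of that paper, which we take as its main theorem. It bounds $P^\star-P_{\mathcal G}$ and deduces convergence as the grid becomes wider and finer. Its proof relies on the refinement result, Theorem 3.3, so we prove both from the definitions.

The original proof observes that each lost outcome has two adjacent items in one bin. It then enlarges this event to a region of the score plane and integrates the joint density there. The enlargement is unnecessary, because the probability of sharing a bin is already a finite sum. Write $q_i(t)$ for the mass of item $i$ in bin $t$, $r_i$ for its tail mass, $M_i$ for its density bound, and $h$ for the largest interior bin width. The argument then reads

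$$
0\le P^\star-P_{\mathcal G}\le\sum_{i=1}^{L-1}\sum_{t}q_i(t)\,q_{i+1}(t)\le\sum_{i=1}^{L-1}\Big(r_ir_{i+1}+h\min\{M_i,M_{i+1}\}\Big).
$$

The contributions are:

- A **single short proof** of the refinement and grid error theorems, carried out on bin masses.
- A **stronger bound** under the same hypotheses, in which neither coefficient can be lowered.
- **Two-sided bounds for tied labels** and arbitrary continuous score distributions, by the same argument.

## 2 Related Work

**Ordering probabilities.** Ranking likelihoods in random utility models are iterated integrals (Azari Soufiani et al., 2012), a structure that Baker (2020) exploits for fast numerical evaluation. Tang et al. (2026) optimize a lower bound defined by cutpoints. The closest work is Anonymous (2026), which contains the theorem studied here and the only earlier proof of it known to us. We keep two of its ideas: a lost outcome has an adjacent pair in one bin, and a union bound handles the choice of pair.

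**Comparisons from binned scores.** For two items, the ordering probability is an area under the ROC curve (AUC). Cormode & Markov (2022, Section 4) trace the error of a histogram AUC estimate to same-bucket pairs and measure it by a sum of products of bucket counts. Xu & Tan (2026) study what binned data identify about the AUC. For discrete uniform noise in consensus protocols, Zhang et al. (2025) bracket the probability of a total order between strict and weak bucket orders. Thus neither the collision sum nor the strict/weak bracket is new, and bounding a collision probability by a largest mass is standard. Our contribution is to show that the collision sum can replace the tail and strip estimates in the MPL proof.

## 3 Method

### 3.1 Scores, grids, and the target event

All probabilities are conditional on the model inputs, so the conditional independence assumed by MPL is ordinary independence here. We number the items in target order: our real-valued score $Z_i$ is $Z_{\pi_i}$ in the original notation.

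A grid $\mathcal G$ partitions $\mathbb R$ into bins $B_t=(b_{t-1},b_t]\cap\mathbb R$, where $-\infty=b_0<\dots<b_T=+\infty$. Let $U_i$ be the index of the bin containing $Z_i$, and let $q_i(t)=\mathbb P(U_i=t)$.

**Definition 3.1 (Ordering events).** *The full-order event and the grid event are*

$$
\mathcal E=\{Z_1<\dots<Z_L\},\qquad \mathcal E_{\mathcal G}=\{U_1<\dots<U_L\},
$$

*with probabilities $P^\star$ and $P_{\mathcal G}$.*

For independent scores, $P_{\mathcal G}=\sum_{t_1<\dots<t_L}\prod_i q_i(t_i)$, which is the MPL path sum.

**Definition 3.2 (Refinement and resolution).** *We write $\mathcal G\preceq\mathcal G'$ if every bin of $\mathcal G'$ is contained in a bin of $\mathcal G$. An $(h,R)$-grid has $b_1=-R$, $b_{T-1}=R$, and interior bins $B_2,\dots,B_{T-1}$ of width at most $h$. On such a grid we write $P_{h,R}=P_{\mathcal G}$ and $r_i=r_i(R)=\mathbb P(|Z_i|>R)$.*

### 3.2 Continuous approximation through bin collisions

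Say that two items *collide* if they occupy the same bin. A correctly ordered outcome is lost exactly when some adjacent pair collides. Splitting bins cannot create a collision, which gives the first statement. Both theorems are numbered as in the original paper.

**Theorem 3.3 (Refinement).** *If $\mathcal G\preceq\mathcal G'$, then $\mathcal E_{\mathcal G}\subseteq\mathcal E_{\mathcal G'}\subseteq\mathcal E$, and therefore $P_{\mathcal G}\le P_{\mathcal G'}\le P^\star$.*

A collision occurs either in a tail bin or in an interior bin. These possibilities give the two terms of the error bound.

**Theorem 3.4 (Grid error).** *Let $Z_1,\dots,Z_L$ be independent with densities $f_i$, and suppose $M_i=\|f_i\|_\infty<\infty$. On every $(h,R)$-grid,*

$$
0\le P^\star-P_{h,R}\le\sum_{i=1}^{L-1}r_ir_{i+1}+h\sum_{i=1}^{L-1}\min\{M_i,M_{i+1}\}.\tag{1}
$$

*Hence $P_{h,R}$ tends to $P^\star$ when $h\to0$ and $R\to\infty$, and it does so monotonically along nested grids.*

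The original theorem is this statement with $\sum_{i=1}^{L}r_i$ in place of the first sum. Since $r_ir_{i+1}\le r_i$, it follows from (1) at full strength. The product appears because a tail collision needs both scores to leave the finite range. Appendix A.1 gives the complete proof of both theorems.

### 3.3 Tied labels and unbounded densities

The argument treats one comparison at a time, so the comparisons need not form a chain. Let $S$ be a set of ordered pairs of distinct items. For $d\in\{0,1\}$, define

$$
P_S^\star=\mathbb P\big(Z_i<Z_j\text{ for all }(i,j)\in S\big),\qquad
P_S^{(d)}=\mathbb P\big(U_i+d\le U_j\text{ for all }(i,j)\in S\big).
$$

Let $F_i$ be the distribution function of $Z_i$, and put $\omega_i(h)=\sup_x\,[F_i(x+h)-F_i(x)]$.

**Proposition 3.5 (Two-sided approximation).** *Suppose every $F_i$ is continuous and $Z_i,Z_j$ are independent whenever $(i,j)\in S$. On every $(h,R)$-grid, $P_S^{(1)}\le P_S^\star\le P_S^{(0)}$ and*

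$$
P_S^{(0)}-P_S^{(1)}\le\sum_{(i,j)\in S}\Big(r_ir_j+\min\{\omega_i(h),\omega_j(h)\}\Big).\tag{2}
$$

*The right side tends to zero as $h\to0$ and $R\to\infty$.*

For relevance blocks $C_1,\dots,C_G$, take $S=\bigcup_{g<G}C_g\times C_{g+1}$. Then $P_S^{(d)}$ is the tied-label probability of MPL. The original retrieval experiments use $d=0$, which that paper's approximation theorems do not cover. Proposition 3.5 shows that this choice gives a convergent upper bound. Appendix A.2 contains the proof.

## 4 Results

### 4.1 Comparison with the original proof

The original argument occupies Appendices B.3 and B.4 of Anonymous (2026), equations (45)–(65). Ours consists of equations (3)–(5) below. Since length partly reflects writing style, Table 1 compares the steps themselves.

Table 1: Steps in the two proofs of Theorems 3.3 and 3.4.

| Task | Original proof | Collision proof |
|---|---|---|
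| Relate the events | Three separately proved inclusions | One identity |
| Handle the tails | A global tail event, its own union bound, and a restriction to its complement | Two terms of a finite sum |
| Describe an interior collision | Enlarge it to the strip $0<Z_{i+1}-Z_i\le h$ | Keep the event $U_i=U_{i+1}$ |
| Bound its probability | Integrate the joint density in both orders | Use $q_i(t)\le hM_i$ in the same sum |
| Combine adjacent pairs | Union bound | Union bound |

### 4.2 Strength of the bound

Removing the global tail event improves the estimate. For $L=32$ and $r_i=0.04$, the original tail term is $1.28$, which makes the bound vacuous. The tail term in (1) is $0.0496$. The next statement shows that neither term of (1) can be scaled down in general.

**Proposition 4.1 (Optimal coefficients).** *Suppose constants $a,c$ satisfy $P^\star-P_{h,R}\le a\,r_1r_2+c\,h\min\{M_1,M_2\}$ in every instance of Theorem 3.4 with $L=2$. Then $a\ge1$ and $c\ge1$.*

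Appendix A.3 proves this with uniform distributions.

## 5 Conclusion

The MPL approximation error is the probability that the scores are correctly ordered and some adjacent pair shares a bin. Estimating collisions directly from bin masses proves the refinement and error theorems together and sharpens the tail term.

The original proof is itself elementary, and its union bound remains in ours. The simplification lies in removing the tail event, the strips, and the joint-density integrals. Both bounds control absolute error, so either can be loose when $P^\star$ is very small.

## Reproducibility Statement

Section 3.1 and Appendix A.1 contain everything needed to check the main theorem. No cited result is used in any proof.

## A Proofs

### A.1 Refinement and grid error

*Proof of Theorems 3.3 and 3.4.* Two scores in different bins are in the same order as their bins. Hence

$$
\mathcal E_{\mathcal G}=\mathcal E\setminus\bigcup_{i=1}^{L-1}\{U_i=U_{i+1}\}.\tag{3}
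$$

Scores that share a fine bin also share a coarse bin, so refinement can only shrink the removed set. This proves Theorem 3.3.

By (3), the union bound, and independence,

$$
0\le P^\star-P_{\mathcal G}\le\sum_{i=1}^{L-1}\mathbb P(U_i=U_{i+1})=\sum_{i=1}^{L-1}\sum_{t=1}^{T}q_i(t)\,q_{i+1}(t).\tag{4}
$$

On an $(h,R)$-grid, each item $j$ satisfies $q_j(1)+q_j(T)=r_j$, since $\mathbb P(Z_j=-R)=0$. The terms $t=1$ and $t=T$ of the inner sum therefore total at most $r_ir_{i+1}$. In an interior bin, $q_j(t)\le hM_j$. Apply this to whichever of $i,i+1$ has the smaller density bound; the other item's masses sum to at most $1$. Thus

$$
\sum_{t=1}^{T}q_i(t)\,q_{i+1}(t)\le r_ir_{i+1}+h\min\{M_i,M_{i+1}\},\tag{5}
$$

and (4) gives (1). Convergence follows because $r_i(R)\to0$ as $R\to\infty$, and it is monotone along nested grids by Theorem 3.3. □

### A.2 Two-sided approximation

*Proof of Proposition 3.5.* The implications $U_i<U_j\Rightarrow Z_i<Z_j\Rightarrow U_i\le U_j$ give $P_S^{(1)}\le P_S^\star\le P_S^{(0)}$. If all weak bin inequalities hold and a strict one fails, some pair in $S$ collides. Therefore

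$$
P_S^{(0)}-P_S^{(1)}\le\sum_{(i,j)\in S}\sum_{t=1}^{T}q_i(t)\,q_j(t).
$$

Continuity of $F_i$ gives $q_i(1)+q_i(T)=r_i$, and interior bins satisfy $q_i(t)\le\omega_i(h)$. The argument for (5), with $\omega_i(h)$ in place of $hM_i$, yields (2). Finally, $r_i(R)\to0$, and $\omega_i(h)\to0$ because a continuous distribution function is uniformly continuous. □

### A.3 Optimal coefficients

*Proof of Proposition 4.1.* Take $R=1$ and interior bins of equal width $h=1/n$, where $n\ge1$ is a fixed integer. In both examples the scores are independent and $P^\star=1$, so by (3) the error equals $\mathbb P(U_1=U_2)$.

For $0<\varepsilon<h$, let $Z_1$ be uniform on $(-\varepsilon,1-\varepsilon)$ and $Z_2$ uniform on $(1-\varepsilon,1)$. Then $r_1=r_2=0$ and $\min\{M_1,M_2\}=1$. The items collide exactly when $Z_1>1-h$, which has probability $h-\varepsilon$. Hence $h-\varepsilon\le ch$, and letting $\varepsilon\to0$ gives $c\ge1$.

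For $K>0$, let $Z_1$ be uniform on $(1,1+K)$ and $Z_2$ uniform on $(1+K,1+2K)$. Both lie in the last bin, so the error is $1$, while $r_1r_2=1$ and $M_1=M_2=1/K$. Hence $1\le a+ch/K$, and letting $K\to\infty$ gives $a\ge1$. □
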